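\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}} \def\bP{\mathbb{P}} \def\bR{\mathbb{R}}
\def\cB{\mathcal{B}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\def\cH{\mathcal{H}} \def\cL{\mathcal{L}} \def\cW{\mathcal{W}}
\DeclareMathOperator{\Id}{Id} \DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr} \DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Training Over-parameterized Generative Adversarial Networks:\\ Global Convergence in Polynomial Time}
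\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of generative adversarial networks (GANs) bounds the approximation and generalization errors and assumes that the optimization error is small. We prove that it is small for an over-parameterized Wasserstein GAN with entropic quadratic cost. Both players are ReLU networks with one hidden layer. All weights are trained from a random initialization by simultaneous stochastic gradient descent-ascent, with instance noise and a slowly decreasing weight decay. For a one-dimensional source distribution and any $n$ points in $[0,1]^d$, the last iterate generates a distribution within Wasserstein distance $\epsilon$ of the data with high probability. The width and the number of steps are bounded by a fixed polynomial in $n$, $d$ and $1/\epsilon$. The problem remains nonconvex after the networks are linearized, and our main tool is a dimension-free inequality: at every stable point of the game, the loss is at most a constant multiple of the weight decay penalty, up to a small error. It follows that the trained generator attains the statistical rates known for global solutions. For sources of higher dimension, we prove global convergence with an exponential bound.
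\end{abstract}

\section{Introduction}

Generative adversarial networks \cite{goodfellow,arjovsky} learn a distribution through a game between two neural networks. A generator pushes forward a simple source distribution, and a discriminator measures how far the result is from the data. How well this works depends on approximation, generalization and optimization. The first two are now well understood. In particular, Yang's thesis \cite{yang} shows that a ReLU generator with a one-dimensional source can learn any distribution on $[0,1]^d$ at essentially the minimax rate, in every H\"older integral probability metric. Each of these bounds contains an optimization error $\epsilon_{opt}$ that is not estimated. The first open problem in \cite[Chapter 7]{yang} asks whether over-parameterization helps to control it, as it does in regression \cite{du,als}.

The argument used in regression does not carry over. There, a wide network is nearly linear in its weights and the loss is convex in the network function. A GAN loss depends on the generator $g$ only through the distribution $g_\#\nu$, and it is not convex in $g$. For the transport loss used below, the generator that has collapsed to the sample mean is a critical point at every width. So linearizing the network leaves the main difficulty in place, and no Polyak--{\L}ojasiewicz inequality is available.

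In this paper, we prove that training nevertheless succeeds on every data set. With a one-dimensional source, the generator is a curve, and weight decay acts on this curve as a tension. We show that if the loss is much larger than the energy of this tension, then the curve is unstable: it can lower the loss by bending locally. At stable points, the penalty is therefore a fixed fraction of the total energy. Dividing the weight decay coefficient by a constant then divides the energy by a constant, and this gives a polynomial rate.

\subsection{Main contributions}

\textbf{(1) Global convergence of training.} Theorem \ref{main} shows that stochastic gradient descent-ascent fits arbitrary data to Wasserstein accuracy $\epsilon$, with width and running time polynomial in $n$, $d$ and $1/\epsilon$. The data need not be separated, and nothing is assumed about the trajectory. To our knowledge, this is the first such guarantee for adversarial training of ReLU networks on arbitrary data. Corollary \ref{rates} deduces the rates of \cite{yang} on the cube for the trained generator, with no optimization error. The theorem concerns the entropic quadratic cost in the kernel regime, and its exponents are far too large for practical use. We do not analyze training with the Jensen--Shannon or Lipschitz-constrained objectives.

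\textbf{(Related works)} Statistical rates for global solutions are proved in \cite{huang,liang,singh,sal,yang}, and local convergence near an equilibrium in \cite{mescheder}. Two works are closest to ours. Sanjabi et al.\ \cite{sanjabi} train GANs with regularized transport costs and prove convergence to a stationary point, whose loss may be large. Balaji et al.\ \cite{balaji} prove global convergence for a wide ReLU generator against a linear discriminator, which matches the mean of the data; their extension to other discriminators assumes bounds on the singular values of a Jacobian. Other global results require the target to come from a special generative model \cite{lei,al}, or move the generated points as free particles \cite{mss}.

\textbf{(2) An inequality for stable points.} Theorem \ref{landscape} bounds the loss at a stable point by an absolute constant times the weight decay penalty, plus a small error. The constant becomes the exponent of the running time, so it is essential that it does not depend on $n$, $d$ or $\epsilon$.

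\textbf{(Related works)} Fitting a curve to data while relaxing its tension goes back to the elastic net heuristic \cite{durbin}, and the instability of principal curves was found in \cite{duchamp}. We test the second variation with the derivative of the solution, a classical device for stable solutions of elliptic equations; see \cite{cabre}. The linearization of wide networks is standard \cite{jacot,du,chizat}.

\textbf{(3) Convergence to stable points.} Theorem \ref{dynamics} turns the inequality into a rate for the single-loop algorithm. No perturbation of the weights is used, because instance noise already excites the unstable directions.

\textbf{(Related works)} Two-time-scale descent-ascent finds stationary points \cite{ljj}, and our Lyapunov function is of the type used in \cite{ykh}. Escape from saddle points by noise is studied in \cite{pemantle,ge}, and for perturbed nested-loop minimax methods in \cite{bilevel}. The noise condition that we verify is a version of the correlated negative curvature assumption of \cite{daneshmand}.

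Section \ref{sec:gan} describes the algorithm and states the main theorem. Section \ref{sec:lin} studies the linearized networks, Section \ref{sec:stable} the stable points and Section \ref{sec:dyn} the dynamics. Section \ref{sec:error} combines these results and extends them to sources of any dimension. Section \ref{sec:conc} lists open problems.

\subsection{Preliminaries and notations}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $\bR^d$-valued functions on $[0,1]$, the $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $\|w\|_{H^1}^2=\|w\|_2^2+\|w'\|_2^2$. Recall that $\sup|w|^2\le2\|w\|_{H^1}^2$. For a random vector, $\|Y\|_{L^p}=(\bE|Y|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\poly(a)$ denotes a quantity bounded by $Ca^C$.

The push-forward of $\nu$ by $g$ is $g_\#\nu$, and $\cW_2$ is the quadratic Wasserstein distance for the Euclidean norm. As in \cite{yang}, $\cH^\alpha$ is the unit H\"older ball on $\bR^d$ and $d_{\cH^\alpha}(\mu,\gamma)=\sup_{\varphi\in\cH^\alpha}\bE_\mu\varphi-\bE_\gamma\varphi$. Every $\varphi\in\cH^\alpha$ satisfies $|\varphi|\le1$ and $|\varphi(x)-\varphi(y)|\le d|x-y|^{\alpha\wedge1}$.

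\section{Generative Adversarial Networks}\label{sec:gan}

Fix points $X_1,\dots,X_n\in[0,1]^d$, not necessarily distinct, with $n\ge2$. Let $\widehat\mu_n$ be their empirical distribution. Until Section \ref{sec:ext}, the source $\nu$ is uniform on $[0,1]$.

\subsection{Neural networks}

A network of even width $W$ from $[0,1]^k$ to $\bR^m$ has the form
\[
\phi(x)=\frac1{\sqrt W}\sum_{j=1}^Wa_j\,\sigma(u_j\cdot\widetilde x),\qquad \widetilde x=(x/\sqrt k,1),\quad a_j\in\bR^m,\quad u_j\in\bR^{k+1}.
\]
Here $\sigma$ is the ReLU function, with the convention $\sigma'=1_{(0,\infty)}$. The initial weights $(a_j^0,u_j^0)$ are independent standard Gaussian vectors for $j\le W/2$, and $(a^0_{j+W/2},u^0_{j+W/2})=(-a_j^0,u_j^0)$. Thus the initial function is zero \cite{chizat}. We parameterize a network by the \emph{displacement} of all its weights from their initial values, and weight decay acts on this displacement.

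The generator $g_\theta$ is such a network with $(k,m)=(1,d)$. The discriminator $f_\omega$ is one with $(k,m)=(d,1)$, and $f_\omega(X_{1:n})\in\bR^n$ is the vector of its values on the data.

\subsection{Training of GANs}

For $y\in\bR^d$, $h\in\bR^n$ and $\tau>0$, let
\[
\ell(y,h):=\frac1n\sum_{i=1}^nh_i-\tau\log\left(\frac1n\sum_{i=1}^n\exp\frac{h_i-|y-X_i|^2/2}{\tau}\right).
\]
The game is $\min_\theta\max_\omega\bE_{Z\sim\nu}\,\ell(g_\theta(Z),f_\omega(X_{1:n}))$. This is the semi-dual form of the entropic Wasserstein GAN \cite{genevay,sanjabi,houdard}: real samples are scored by $f_\omega$, and generated samples by its soft $c$-transform.

Let $Z_t,Z_t'\sim\nu$ and $\xi_t,\xi_t'\sim N(0,\Id_d)$ all be independent. The Gaussian vectors serve as instance noise \cite{sonderby}. Starting from $\theta_0=0$ and $\omega_0=0$, we run
\begin{equation}\label{sgda}
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta\left[\nabla_\theta\,\ell\big(g_{\theta_t}(Z_t)+\tau\xi_t,f_{\omega_t}(X_{1:n})\big)+\lambda_{\lfloor t/N\rfloor}\theta_t\right],\\
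\omega_{t+1}&=\omega_t+\rho\eta\left[\nabla_\omega\,\ell\big(g_{\theta_t}(Z'_t)+\tau\xi'_t,f_{\omega_t}(X_{1:n})\big)-\kappa\omega_t\right],
\end{aligned}
\end{equation}
where $\lambda_j=\lambda_0(1+\delta)^{-j}$. One step takes $O(ndW)$ operations.

\begin{theorem}\label{main}
For every $n\ge2$, $d\ge1$ and $\epsilon\in(0,1)$, there exist parameters $\tau,\kappa,\lambda_0,\delta,\eta,\rho,N,T,W_0$, bounded together with their reciprocals by $\poly(nd/\epsilon)$, such that the following holds. For all $X_1,\dots,X_n\in[0,1]^d$ and every even $W\ge W_0$, the iteration \eqref{sgda} satisfies
\[
\cW_2\big((g_{\theta_T})_\#\nu,\ \widehat\mu_n\big)\le\epsilon
\]
with probability at least $1-\epsilon$.
\end{theorem}

\begin{remark}
For any class $\cF$ of $L$-Lipschitz functions, the trained generator satisfies $d_\cF(\widehat\mu_n,(g_{\theta_T})_\#\nu)\le L\epsilon$. Hence it is also an approximate global minimizer of the integral probability metric objectives in \cite{yang}.
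\end{remark}

\subsection{The linearized game}

Let $\epsilon_0=c\epsilon^3$ with a sufficiently small constant $c$, and set
\begin{equation}\label{param}
S:=nd/\epsilon_0,\qquad\tau=\lambda_0:=S^{-2},\qquad\kappa:=S^{-10},\qquad\beta:=(\lambda_*/S)^{10}.
\end{equation}
The number $\lambda_*\in(0,\lambda_0]$ is a lower bound for the weight decay, to be chosen in Section \ref{sec:dyn}. We may assume that $S$ exceeds any given constant. Note that $\tau\log n$, $d^2\tau$ and $nd\sqrt{\lambda_0}$ are at most $\epsilon_0$.

Let $J(z)$ be the Jacobian of $\theta\mapsto g_\theta(z)$ at $\theta=0$. We regard $J$ as an operator from the parameter space to $L^2([0,1];\bR^d)$. Let $\Gamma$ be the Jacobian of $\omega\mapsto f_\omega(X_{1:n})$ at $\omega=0$. For $\Theta=(\theta,\omega)$ and $\lambda\ge0$, define
\[
\widehat V_\lambda(\Theta;z,\xi):=\ell\big(J(z)\theta+\tau\xi,\Gamma\omega\big)+\frac\lambda2|\theta|^2-\frac\kappa2|\omega|^2,
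\]
\[
V_\lambda(\Theta):=\bE\,\widehat V_\lambda(\Theta;Z,\xi),\qquad\Phi_\lambda(\theta):=\max_\omega V_\lambda(\theta,\omega).
\]
The function $V_\lambda$ is $\kappa$-strongly concave in $\omega$, and $\ell(y,0)\ge0$. Therefore
\begin{equation}\label{gap}
0\le V_\lambda(\theta,0)\le\Phi_\lambda(\theta)\le V_\lambda(\Theta)+|\nabla_\omega V_\lambda(\Theta)|^2/(2\kappa).
\end{equation}

We record two formulas for $\ell$. Let $p(y,h)$ be the probability vector with $p_i\propto\exp((h_i-|y-X_i|^2/2)/\tau)$. Then $\partial_{h_i}\ell=1/n-p_i$, and
\begin{equation}\label{gibbs}
\ell(y,h)=\sum_i\frac{p_i}2|y-X_i|^2+\sum_i\Big(\frac1n-p_i\Big)h_i+\tau\sum_ip_i\log(np_i),
\end{equation}
where the last term lies in $[0,\epsilon_0]$. We can also write
\[
\ell(y,h)=\frac{|y|^2}2+\frac1n\sum_ih_i-\Psi_h(y),
\]
where $\Psi_h$ is a log-sum-exp of affine functions of $y$. Its first three derivatives are the mean, $\tau^{-1}$ times the covariance, and $\tau^{-2}$ times the third central moment of $\sum_ip_i\delta_{X_i}$. Hence $\psi_h(y):=\bE\,\Psi_h(y+\tau\xi)$ is smooth and convex, and
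\begin{equation}\label{psi}
|\nabla\psi_h|\le\sqrt d,\qquad\|\nabla^2\psi_h\|\le S^3,\qquad\nabla^2\psi_h\text{ is $S^6$-Lipschitz}.
\end{equation}

\section{Approximation by Linearized Networks}\label{sec:lin}

This section contains all that we need about the architecture. The tangent kernel for inputs of dimension $k$ is
\[
K_k(x,x'):=\bE_u\left[\sigma(u\cdot\widetilde x)\sigma(u\cdot\widetilde x')+(\widetilde x\cdot\widetilde x')\,\sigma'(u\cdot\widetilde x)\sigma'(u\cdot\widetilde x')\right],\qquad u\sim N(0,\Id_{k+1}).
\]
Since $\widetilde x\cdot\widetilde x'=1+x\cdot x'/k$, in the sense of positive semidefinite kernels we have
\begin{equation}\label{step}
K_k(x,x')\succeq\bE_u\left[\sigma'(u\cdot\widetilde x)\sigma'(u\cdot\widetilde x')\right].
\end{equation}
Let $K$ be the integral operator with kernel $K_1$, acting coordinatewise on $L^2([0,1];\bR^d)$. Let $G=(K_d(X_i,X_j))_{i,j\le n}$.

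\subsection{Linearization}

We call the initialization \emph{regular} if
\[
\sup_z\|J(z)\|\le S,\qquad\|\Gamma\|\le S,\qquad\|JJ^*-K\|\le\beta,\qquad\|\Gamma\Gamma^\intercal-G\|\le\beta.
\]

\begin{lemma}\label{regular}
If $W$ exceeds some $\poly(S/\lambda_*)$, the initialization is regular with probability at least $1-\epsilon_0$.
\end{lemma}
\begin{proof}
We have $\sup_z\|J(z)\|^2\le\frac2W\sum_j(|u_j^0|^2+|a_j^0|^2)$, whose mean is at most $6d$. Also $\bE\|\Gamma\|^2\le\tr G\le2n$. The matrix $J(z)J(z')^\intercal$ is an average of $W/2$ i.i.d.\ matrices with mean $K_1(z,z')\Id$ and expected squared Frobenius norm at most $Cd^2$. Bounding the operator norm by the Hilbert--Schmidt norm gives $\bE\|JJ^*-K\|^2\le Cd^2/W$. In the same way, $\bE\|\Gamma\Gamma^\intercal-G\|^2\le Cn^2/W$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lazy}
Let $\phi_\theta$ be either network. Fix an input $x$ and $B\ge1$, and let
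\[
\Delta(x):=\sup_{|\theta|\le B}\|\nabla_\theta\phi_\theta(x)-\nabla_\theta\phi_0(x)\|.
\]
Then $\bE\Delta(x)^2\le CdB^2W^{-1/6}$, and $|\phi_\theta(x)-\nabla_\theta\phi_0(x)\theta|\le B\Delta(x)$ for $|\theta|\le B$.
\end{lemma}
\begin{proof}
Say that neuron $j$ switches if $\sigma'(u_j\cdot\widetilde x)\ne\sigma'(u_j^0\cdot\widetilde x)$. The squared Frobenius distance between the two Jacobians is at most
\[
\frac{4dB^2}W+\frac4W\sum_{j\text{ switches}}|a_j^0|^2.
\]
A switching neuron has $|u_j^0\cdot\widetilde x|\le W^{-1/3}|\widetilde x|$ or $|u_j-u_j^0|>W^{-1/3}$. So, uniformly in $|\theta|\le B$, the number of switching neurons is at most
\[
U:=\#\{j:|u_j^0\cdot\widetilde x|\le W^{-1/3}|\widetilde x|\}+B^2W^{2/3},\qquad\text{and}\quad\bE U\le2B^2W^{2/3}.
\]
The sum above is at most $(U\sum_j|a_j^0|^4)^{1/2}$, whose mean is at most $CdBW^{5/6}$ by Cauchy--Schwarz. This proves the first claim. The second follows by integrating along the segment from $0$ to $\theta$, since $\phi_0=0$.
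\end{proof}

The next lemma passes from a limiting kernel to finite width. We state it for $(J,K)$; the same proof applies to $(\Gamma,G)$.

\begin{lemma}\label{ridge}
Suppose $\|JJ^*-K\|\le\beta$ and $\langle w,y\rangle^2\le B^2\langle y,Ky\rangle$ for all $y$. Then $\vartheta(w):=J^*(JJ^*+\beta)^{-1}w$ satisfies
\[
|\vartheta(w)|\le B,\qquad\|w-J\vartheta(w)\|_2\le\sqrt\beta B,\qquad\|J\vartheta(w)\|_2\le\|w\|_2.
\]
\end{lemma}
\begin{proof}
Take $y=(JJ^*+\beta)^{-1}w$. Since $K\preceq JJ^*+\beta$, we get $\langle w,y\rangle^2\le B^2\langle w,y\rangle$. Moreover $\langle w,y\rangle=|\vartheta(w)|^2+\beta^{-1}\|w-J\vartheta(w)\|_2^2$. This gives the first two bounds. The third holds because $JJ^*(JJ^*+\beta)^{-1}$ is a contraction.
\end{proof}

\subsection{The generator}

The operator $K$ behaves like the inverse of a second order differential operator. This is why weight decay acts as a tension.

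\begin{lemma}\label{kernel}
For $v\in L^2([0,1];\bR^d)$ and $w\in H^1([0,1];\bR^d)$, we have $Kv\in H^2$ and
\[
\langle v,w\rangle^2\le C\langle v,Kv\rangle\|w\|_{H^1}^2,\qquad\|(Kv)'\|_2^2\le C\langle v,Kv\rangle,\qquad\|(Kv)''\|_2\le C\|v\|_2.
\]
\end{lemma}
\begin{proof}
It suffices to treat $d=1$ and then sum over the coordinates. Let $U(t)=\int_t^1v$. On the event $u_1>0$, the threshold $t=-u_2/u_1$ has density $1/(2\pi(1+t^2))$, which is at least $1/(4\pi)$ on $[-1,1]$. Hence \eqref{step} gives
\[
\langle v,Kv\rangle\ge\big(U(0)^2+\|U\|_2^2\big)/(4\pi).
\]
The first inequality follows from $\langle v,w\rangle=U(0)w(0)+\langle U,w'\rangle$.

Integration in polar coordinates gives
\[
2\pi K_1(z,z')=|z-z'|+2(1+zz')\big(\pi-|\arctan z-\arctan z'|\big).
\]
Suppose a kernel $L$ extends smoothly to each of the two closed triangles $\{z\le z'\}$ and $\{z\ge z'\}$. Then
\[
\frac{d}{dz}\int_0^1L(z,z')v(z')\,dz'=\big(L(z,z^-)-L(z,z^+)\big)v(z)+\int_0^1\partial_zL(z,z')v(z')\,dz',
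\]
so $L$ maps $L^2$ boundedly into $H^1$. Since $K_1$ is continuous, $(Kv)'=Lv$ with $L=\partial_zK_1$. Both $L$ and its adjoint have kernels of the above type. For $L$, this gives the third inequality. For the adjoint, together with the first inequality, it gives
\[
\langle(Kv)',y\rangle^2=\langle v,L^*y\rangle^2\le C\langle v,Kv\rangle\|y\|_2^2\quad\text{for all }y\in L^2,
\]
which is the second.
\end{proof}

\subsection{The discriminator}

\begin{lemma}\label{gram}
If $h_1=0$ and $|h_i-h_j|\le|X_i-X_j|$ for all $i,j$, then $(h\cdot y)^2\le Cn^7d\;y^\intercal Gy$ for all $y\in\bR^n$.
\end{lemma}
\begin{proof}
Write $u=(u',b)$ and $t_i=u'\cdot X_i/\sqrt d$. Let $r=\sqrt{2\log(8n)}$ and $L=2n^2\sqrt d$. By union bounds, with probability at least $1/2$ over $u'$,
\[
|t_i|\le r\quad\text{and}\quad|t_i-t_j|\ge|X_i-X_j|/L\qquad\text{for all }i,j.
\]
For such $u'$, since $|h_i|\le\sqrt d$, there is an $L$-Lipschitz function $\varphi$ with $\varphi(-r-1)=0$ and $\varphi(t_i)=h_i$. Then
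\[
h\cdot y=\int_{-r-1}^r\varphi'(t)\sum_iy_i\,\sigma'(t_i-t)\,dt.
\]
The Gaussian density is at least $cn^{-2}$ on $[-r-1,r+1]$. So Cauchy--Schwarz gives
\[
(h\cdot y)^2\le CrL^2n^2\,\bE_b\Big(\sum_iy_i\,\sigma'(t_i+b)\Big)^2.
\]
Integrate over these $u'$ and use \eqref{step}.
\end{proof}

Let $Y_\theta=J(Z)\theta+\tau\xi$ and $D(\theta):=\frac12\cW_2^2(\mathrm{law}(Y_\theta),\widehat\mu_n)$. The linearized discriminator recovers this distance.

\begin{proposition}\label{disc}
For a regular initialization and all $\theta,\omega$,
\[
V_0(\theta,\omega)\le D(\theta)+\epsilon_0-\frac\kappa2|\omega|^2,\qquad\Phi_0(\theta)\ge D(\theta)-\epsilon_0(1+D(\theta)).
\]
In particular, $D(\theta)\le2\Phi_0(\theta)+2\epsilon_0$.
\end{proposition}
\begin{proof}
Let $\ell_0(y,h)=\frac1n\sum_ih_i+\min_i(|y-X_i|^2/2-h_i)$, so that $\ell_0\le\ell\le\ell_0+\tau\log n$. Kantorovich duality \cite[Theorem 5.10]{villani} states that $D(\theta)=\max_h\bE\,\ell_0(Y_\theta,h)$. This gives the first inequality.

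Let $h$ be a maximizer with $h_1=0$. Let $(Y_\theta,X_\iota)$ be an optimal coupling, with $\iota$ uniform on $\{1,\dots,n\}$. By duality, $\iota$ almost surely attains the minimum in $\ell_0(Y_\theta,h)$. Hence each index $i$ attains this minimum at some point $y$ with $|y|^2\le n\bE|Y_\theta|^2\le n(4D(\theta)+2d)$. For every $j$,
\[
h_j-h_i\le\tfrac12|y-X_j|^2-\tfrac12|y-X_i|^2\le(|y|+\sqrt d)|X_i-X_j|\le\sqrt{8nd(1+D(\theta))}\,|X_i-X_j|.
\]
Lemmas \ref{gram} and \ref{ridge} now give $\omega$ with $|\omega|\le B$ and $|\Gamma\omega-h|\le\sqrt\beta B$, where $B^2=CS^8(1+D(\theta))$. Since $\ell$ is $2$-Lipschitz in $h$, we get $\Phi_0(\theta)\ge D(\theta)-2\sqrt\beta B-\kappa B^2/2$. By \eqref{param}, this proves the second inequality.
\end{proof}

\section{Stable Points of the Game}\label{sec:stable}

The discriminator enters the loss through only $n$ numbers, so it can compensate for at most $n$ directions of negative curvature of the generator. This motivates the following definition.

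\begin{definition}
A point $\Theta$ is \emph{$\lambda$-stable} if $|\nabla V_\lambda(\Theta)|\le\beta$ and $\nabla^2_\theta V_\lambda(\Theta)$ has at most $n$ eigenvalues smaller than $-\lambda$, counted with multiplicity.
\end{definition}

\begin{theorem}\label{landscape}
There is an absolute constant $C_0\ge1$ with the following property. For every $\lambda_*\in(0,\lambda_0]$, every regular initialization and every $\lambda\in[\lambda_*,\lambda_0]$, each $\lambda$-stable point $(\theta,\omega)$ satisfies
\begin{equation}\label{key}
\Phi_\lambda(\theta)\le C_0\,\lambda|\theta|^2+C\epsilon_0.
\end{equation}
\end{theorem}

The theorem does not say that stable points are nearly optimal. It says that at a stable point with large loss, lowering $\lambda$ lowers the energy by a proportional amount. We first prove a version for the limiting kernel and deduce the theorem in Section \ref{sec:proofland}.

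\subsection{An inequality for stable curves}

In the next proposition, $F(z)$ is the point to which $g(z)$ is transported on average. The two hypotheses are the first and second order conditions.

\begin{proposition}\label{curve}
Let $\psi:\bR^d\to\bR$ be smooth and convex with $|\nabla\psi|\le\sqrt d$. For $\lambda\in(0,1]$ and $v\in L^2([0,1];\bR^d)$, set
\[
g=\lambda^{-1}Kv,\qquad R=\langle v,g\rangle\ge0,\qquad F=\nabla\psi\circ g,\qquad A=\nabla^2\psi\circ g.
\]
Suppose that $\|v-(F-g)\|_2\le\sqrt\lambda$, and that
\begin{equation}\label{second}
\langle w,Aw\rangle\le C_1\big(\|w\|_2^2+\lambda\|w'\|_2^2\big)
\end{equation}
for all $w$ in a subspace of $H^1$ of codimension at most $n$. Then there is a set $\cB\subseteq[0,1]$ of measure at most $3n\sqrt\lambda$ such that
\[
\|v\|_2^2\le C\big(R+nd\sqrt\lambda\big),\qquad\int_{[0,1]\setminus\cB}\tr A\le Cd.
\]
Here and in the proof, $C$ depends only on $C_1$.
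\end{proposition}

\begin{proof}
\textbf{Step 1}: Localization. Divide $[0,1]$ into $\lceil\lambda^{-1/2}\rceil$ intervals of equal length $l\in[\sqrt\lambda/2,\sqrt\lambda]$. For such an interval $I$, let $\widetilde I$ be its union with its neighbors. Call $I$ bad if \eqref{second} fails for some $w\in H^1$ that vanishes outside $\widetilde I$.

There are at most $3n$ bad intervals. Otherwise we could choose $n+1$ of them for which the sets $\widetilde I$ have disjoint interiors. The corresponding functions would span a space of dimension $n+1$ in which every nonzero element violates \eqref{second}, contrary to the hypothesis. Let $\cB$ be the union of the bad intervals.

If $I$ is not bad, take a cutoff $0\le\chi\le1$ that equals $1$ on $I$, vanishes outside $\widetilde I$ and has $|\chi'|\le1/l$. Applying \eqref{second} to $\chi w$ and using $A\succeq0$, we obtain
\[
\int_Iw^\intercal Aw\le C\int_{\widetilde I}\big(|w|^2+\lambda|w'|^2\big)\qquad\text{for every }w\in H^1.
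\]
We use this twice. For a constant unit vector $e$, it gives
\begin{equation}\label{const}
\int_Ie^\intercal Ae\le Cl.
\end{equation}
Summing over a basis and over $I$ proves the bound on $\tr A$. For $w=g'$, summing over $I$ and using Lemma \ref{kernel} gives
\begin{equation}\label{deriv}
\int_{[0,1]\setminus\cB}g'^\intercal Ag'\le C\big(\|g'\|_2^2+\lambda\|g''\|_2^2\big)\le C\lambda^{-1}\big(R+\|v\|_2^2\big).
\end{equation}

\textbf{Step 2}: Oscillation of $F$ below the scale $\sqrt\lambda$. Divide each $I$ into $q$ equal parts $I'$, where $q$ is an integer to be chosen. Let $\osc_{I'}F$ be the diameter of $F(I')$. We have $F'=Ag'$ with $A\succeq0$. If $I$ is not bad, then Cauchy--Schwarz and \eqref{const} give, for $z,z'\in I'$ and $|e|=1$,
\[
\big|e\cdot(F(z)-F(z'))\big|^2\le\int_Ie^\intercal Ae\int_{I'}g'^\intercal Ag'\le Cl\int_{I'}g'^\intercal Ag'.
\]
On bad intervals we use $\osc_{I'}F\le2\sqrt d$. With \eqref{deriv}, this yields
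\begin{equation}\label{osc}
\Sigma:=\frac lq\sum_{I'}(\osc_{I'}F)^2\le\frac Cq\big(R+\|v\|_2^2\big)+12nd\sqrt\lambda,
\end{equation}
where $C$ does not depend on $q$.

\textbf{Step 3}: Absorption. Let $\widetilde F$ be the piecewise linear interpolation of $F$ at the endpoints of the intervals $I'$. Then
\[
\|F-\widetilde F\|_2^2\le\Sigma,\qquad\lambda\|\widetilde F\|_{H^1}^2\le4q^2\Sigma+\lambda d.
\]
Since $\langle v,g\rangle\ge0$, the first hypothesis gives
\begin{equation}\label{first}
\|v\|_2^2\le\langle v,F\rangle+\sqrt\lambda\|v\|_2.
\end{equation}
Split $F=(F-\widetilde F)+\widetilde F$ and apply Lemma \ref{kernel} to the second part, recalling that $\langle v,Kv\rangle=\lambda R$. We get
\[
\|v\|_2^2\le\big(\sqrt\Sigma+\sqrt\lambda\big)\|v\|_2+Cq\sqrt{R(\Sigma+\lambda d)}.
\]
Therefore $\|v\|_2^2\le4\Sigma+4\lambda d+Cq^2R$. Insert \eqref{osc}, and fix $q$ so large that the resulting coefficient of $\|v\|_2^2$ on the right is at most $1/2$. This $q$ depends only on $C_1$, and the proposition follows.
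\end{proof}

\subsection{Proof of Theorem \ref{landscape}}\label{sec:proofland}

Put $h=\Gamma\omega$, $\psi=\psi_h$, $g=J\theta$, $v=\nabla\psi\circ g-g$ and $A=\nabla^2\psi\circ g$. Then
\begin{equation}\label{derivs}
\nabla_\theta V_\lambda=\lambda\theta-J^*v,\qquad\nabla_\theta^2V_\lambda=\lambda\Id+J^*(\Id-A)J.
\end{equation}

\textbf{Step 1}: Replacing $g$ by a regular curve. Pairing the first identity with $\theta$ gives $\lambda|\theta|^2+\|g\|_2^2\le\sqrt d\|g\|_2+\beta|\theta|$. Hence
\begin{equation}\label{apriori}
\lambda|\theta|^2+\|g\|_2^2\le2d,\qquad\|v\|_2\le3\sqrt d\le S.
\end{equation}
Let $\bar g=\lambda^{-1}Kv$, $\bar A=\nabla^2\psi\circ\bar g$ and $R=\langle v,\bar g\rangle$. Since $\lambda(g-\bar g)=J\nabla_\theta V_\lambda+(JJ^*-K)v$, we have $\|g-\bar g\|_2\le2S\beta/\lambda\le\lambda S^{-8}$. By \eqref{psi},
\begin{equation}\label{close}
\|v-(\nabla\psi\circ\bar g-\bar g)\|_2\le\sqrt\lambda,\qquad\int_0^1\|A-\bar A\|\le\lambda.
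\end{equation}
Furthermore, $|J^*v|\le\lambda|\theta|+\beta$, so
\begin{equation}\label{Rbound}
R\le\lambda^{-1}\big(|J^*v|^2+\beta S^2\big)\le2\lambda|\theta|^2+\lambda_*.
\end{equation}

\textbf{Step 2}: The second order condition. By stability and \eqref{derivs},
\[
\langle J\vartheta,AJ\vartheta\rangle\le\|J\vartheta\|_2^2+2\lambda|\vartheta|^2
\]
on a subspace of codimension at most $n$. The map $w\mapsto\vartheta(w)$ of Lemma \ref{ridge} is linear, so the preimage of this subspace has codimension at most $n$ in $H^1$. By Lemma \ref{kernel}, Lemma \ref{ridge} applies with $B=C\|w\|_{H^1}$. For $w$ in the preimage and $\vartheta=\vartheta(w)$, we get
\[
\langle w,\bar Aw\rangle\le2\langle J\vartheta,AJ\vartheta\rangle+2S^3\|w-J\vartheta\|_2^2+\lambda\sup|w|^2\le2\|w\|_2^2+C\lambda\|w\|_{H^1}^2.
\]
Thus Proposition \ref{curve} applies to $\bar g$ with an absolute $C_1$. Together with \eqref{close} and \eqref{Rbound}, it gives a set $\cB$ of measure $|\cB|$ such that
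\begin{equation}\label{three}
\|v\|_2^2\le C(\lambda|\theta|^2+\epsilon_0),\qquad d|\cB|\le C\epsilon_0,\qquad\int_{[0,1]\setminus\cB}\tr A\le Cd.
\end{equation}

\textbf{Step 3}: The transport cost. Given $(Z,\xi)$, draw an index $\iota$ from $p(g(Z)+\tau\xi,h)$. Given only $Z=z$, the point $X_\iota$ has mean $\nabla\psi(g(z))$, and the trace of its covariance is at most $d$. By the law of total variance and the Gaussian Poincar\'e inequality, this trace is also at most
\[
\bE_\xi\left[\tau\tr\nabla^2\Psi_h+\tau^2\tr\big((\nabla^2\Psi_h)^2\big)\right](g(z)+\tau\xi)\le(1+d)\,\tau\tr A(z),
\]
where we used $0\preceq\nabla^2\Psi_h\preceq(d/\tau)\Id$. Use the first bound on $\cB$ and the second elsewhere. By \eqref{three},
\[
U:=\tfrac12\bE|g(Z)+\tau\xi-X_\iota|^2\le\tau^2d+\|v\|_2^2+d|\cB|+Cd^2\tau\le\|v\|_2^2+C\epsilon_0.
\]

\textbf{Step 4}: The discriminator. The index $\iota$ need not be uniform, so $U$ does not yet bound the loss. Take expectations in \eqref{gibbs}. The second term there has mean $\omega\cdot(\nabla_\omega V_\lambda+\kappa\omega)$. With \eqref{gap}, we obtain
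\[
\Phi_0(\theta)\le V_0(\Theta)+\epsilon_0\le U+2\epsilon_0+\beta|\omega|+\frac\kappa2|\omega|^2\le U+3\epsilon_0+\kappa|\omega|^2.
\]
Combining $\Phi_0(\theta)\le V_0(\Theta)+\epsilon_0$ with both inequalities of Proposition \ref{disc} gives
\[
\kappa|\omega|^2\le2\epsilon_0(3+D(\theta))\le8\epsilon_0+4\epsilon_0\Phi_0(\theta).
\]
Hence $\Phi_0(\theta)\le2U+22\epsilon_0\le2\|v\|_2^2+C\epsilon_0$. Since $\Phi_\lambda=\Phi_0+\lambda|\theta|^2/2$, the first bound in \eqref{three} proves \eqref{key}. \qed

\section{Convergence of Stochastic Gradient Descent-Ascent}\label{sec:dyn}

We now fix a regular initialization and study the linearized game with small gradient errors. Let $\zeta_t(\Theta)$ be the centered noise
\[
\zeta_t(\Theta):=\big(\nabla_\theta\widehat V_\lambda(\Theta;Z_t,\xi_t),\ \nabla_\omega\widehat V_\lambda(\Theta;Z_t',\xi_t')\big)-\nabla V_\lambda(\Theta),
\]
which does not depend on $\lambda$. Let $\cF_t$ be generated by the samples with index less than $t$. We consider
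\begin{equation}\label{iter}
\Theta_{t+1}=\Theta_t-\eta\,\Omega\big(\nabla V_\lambda(\Theta_t)+\zeta_t(\Theta_t)+e_t\big),\qquad\Omega=\begin{pmatrix}\Id&0\\0&-\rho\Id\end{pmatrix},\qquad\lambda=\lambda_{\lfloor t/N\rfloor},
\end{equation}
where $e_t$ is any $\cF_{t+1}$-measurable vector with $|e_t|\le\eta$.

\begin{theorem}\label{dynamics}
Let $C_0\ge1$ and $\lambda_*=\lambda_0S^{-2C_0-2}$. Suppose that \eqref{key} holds at all $\lambda$-stable points, for all $\lambda\in[\lambda_*,\lambda_0]$. Then there exist $\rho,\eta,\delta,N,T$, depending only on $n,d,\epsilon,C_0$ and bounded together with their reciprocals by $\poly(S/\lambda_*)$, such that every sequence \eqref{iter} with $\Theta_0=0$ satisfies $D(\theta_T)\le\epsilon^2/8$ with probability at least $1-\epsilon/2$.
\end{theorem}

\subsection{Noise and descent}

\begin{lemma}\label{noise}
There is a number $P$ with $1/\beta\le P\le\poly(S/\lambda_*)$, depending only on $S$ and $\lambda_*$, such that for all $\lambda\in[\lambda_*,\lambda_0]$ and all $\Theta$:
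\begin{enumerate}
\item[\rm(i)] $\nabla\widehat V_\lambda$ and $\nabla^2\widehat V_\lambda$ are $P$-Lipschitz in $\Theta$, and $\nabla_\omega^2V_\lambda\preceq-P^{-1}\Id$;
\item[\rm(ii)] $\zeta_t$ is $4P$-Lipschitz and $\|\zeta_t(\Theta)\|_{L^4}\le2P(1+|\nabla V_\lambda(\Theta)|)$;
\item[\rm(iii)] if $|a|=1$ and $a^\intercal\nabla_\theta^2V_\lambda(\Theta)a\le0$, then $\Var\big((a,b)\cdot\zeta_t(\Theta)\big)\ge1/P$ for every $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second and third derivatives of $\ell$ in $(y,h)$ are bounded by $\poly(S)$, and $\|J(z)\|,\|\Gamma\|\le S$. Since $\kappa\ge\beta$, this gives (i) and the Lipschitz bound in (ii).

Apart from weight decay, the two blocks of $\nabla\widehat V_\lambda$ have norms at most $S(S|\theta|+|\xi|+\sqrt d)$ and $2S$. By \eqref{derivs},
\[
\lambda|\theta|\le|(\lambda+J^*J)\theta|\le|\nabla_\theta V_\lambda|+S\sqrt d.
\]
This proves (ii).

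For (iii), the two blocks of $\zeta_t$ are independent, so we may take $b=0$. Use the notation of \eqref{derivs} and let $w=Ja$. The hypothesis says that $\langle w,(\Id-A)w\rangle\le-\lambda$, so $\|(\Id-A)w\|_2\ge\lambda/S$. For fixed $z$, let $\varphi(\xi)=a\cdot\nabla_\theta\widehat V_\lambda(\Theta;z,\xi)$. Gaussian integration by parts gives
\[
\bE[\xi\varphi(\xi)]=\bE\nabla\varphi(\xi)=\tau(\Id-A(z))w(z).
\]
By Bessel's inequality, $\Var\varphi\ge|\bE[\xi\varphi(\xi)]|^2$. Integrating over $z$, the variance in (iii) is at least $(\tau\lambda/S)^2$.
\end{proof}

We set $\rho=3P^4$ and use the Lyapunov function
\[
\cL_\lambda(\Theta):=2\Phi_\lambda(\theta)-V_\lambda(\Theta)=\cL_0(\Theta)+\frac\lambda2|\theta|^2.
\]
Note that $\cL_\lambda\ge\Phi_\lambda\ge\Phi_0\ge0$.

\begin{lemma}\label{descent}
There is $P_1=CP^{13}$ such that, if $\eta\le1/(4P_1)$, a step of \eqref{iter} with $\lambda\in[\lambda_*,\lambda_0]$ satisfies
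\[
\bE[\cL_\lambda(\Theta_{t+1})\,|\,\cF_t]\le\cL_\lambda(\Theta_t)-\frac\eta4|\nabla V_\lambda(\Theta_t)|^2+P_1\eta^2.
\]
\end{lemma}
\begin{proof}
We omit the subscript $\lambda$. By Lemma \ref{noise}(i), the maximizer $\omega^*(\theta)$ of $V(\theta,\cdot)$ is $P^2$-Lipschitz and satisfies $|\omega-\omega^*(\theta)|\le P|\nabla_\omega V|$. Also $\nabla\Phi(\theta)=\nabla_\theta V(\theta,\omega^*(\theta))$. Hence $\nabla\cL$ is $5P^3$-Lipschitz and $|\nabla\Phi-\nabla_\theta V|\le P^2|\nabla_\omega V|$. It follows that $|\nabla\cL|\le3P^2|\nabla V|$ and
\[
\nabla\cL\cdot\Omega\nabla V\ge|\nabla_\theta V|^2-2P^2|\nabla_\theta V||\nabla_\omega V|+3P^4|\nabla_\omega V|^2\ge\tfrac12|\nabla V|^2.
\]
By Taylor's formula, Lemma \ref{noise}(ii) and $|e_t|\le\eta$, the expected change of $\cL$ is at most $-\frac\eta2|\nabla V|^2+CP^{13}\eta^2(1+|\nabla V|^2)$.
\end{proof}

\subsection{Escape from unstable points}

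\begin{lemma}\label{escape}
For every $M\ge1$, there exist $\Lambda,N_0\in[1,\poly(PM)]$, depending only on $P$ and $M$, with the following property. Let $N\ge N_0$ and $\eta=\Lambda/N$. Run \eqref{iter} for $N$ steps from a deterministic $\Theta_0$, with a fixed $\lambda\in[\lambda_*,\lambda_0]$. If
\[
\cG:=\frac1N\sum_{t<N}\bE|\nabla V_\lambda(\Theta_t)|^2\le M\eta,
\]
then $\Theta_0$ is $\lambda$-stable.
\end{lemma}
\begin{proof}
We omit the subscript $\lambda$. Since $N_0$ is chosen last, we may assume that $M\eta\le1$ and $P\eta\le1$.

\textbf{Step 1}: The iterates stay near $\Theta_0$. Let $y_t=\Theta_t-\Theta_0$. The vectors $\zeta_t(\Theta_t)$ are martingale differences, and $\sum_{t<N}\bE|\zeta_t(\Theta_t)|^2\le16P^2N$. Summing \eqref{iter} gives, for $t\le N$,
\[
\|y_t\|_{L^2}\le\rho\big(\Lambda\sqrt{M\eta}+4P\sqrt{\Lambda\eta}+\Lambda\eta\big)\le Q\sqrt\eta,\qquad Q:=18P^5\Lambda\sqrt M.
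\]
Some $t<N$ has $\|\nabla V(\Theta_t)\|_{L^2}\le\sqrt{M\eta}$. So for large $N_0$,
\[
|\nabla V(\Theta_0)|\le(\sqrt M+PQ)\sqrt\eta\le1/P\le\beta.
\]

\textbf{Step 2}: An unstable direction. Let $H=\nabla^2V(\Theta_0)$, and suppose that $H_{\theta\theta}$ has more than $n$ eigenvalues smaller than $-\lambda$. For $s>0$, consider the symmetric matrix
\[
B(s)=H_{\theta\theta}+s\Id+H_{\theta\omega}(s/\rho-H_{\omega\omega})^{-1}H_{\omega\theta}.
\]
The range of $H_{\omega\theta}$ lies in that of $\Gamma^\intercal$, so its rank is at most $n$. Hence $B(\lambda)$ has a negative eigenvalue, while $B(P)\succeq0$. By continuity, $B(s)a=0$ for some $s\in[\lambda,P]$ and some unit vector $a$. Put $b=(s/\rho-H_{\omega\omega})^{-1}H_{\omega\theta}a$ and $r=(a,b)$. Then
\[
Hr=-s\,\Omega^{-1}r,\qquad|\Omega^{-1}r|\le|r|\le2P^2,\qquad a^\intercal H_{\theta\theta}a\le0.
\]

\textbf{Step 3}: The noise is amplified in this direction. Let $x_t=\Omega^{-1}r\cdot y_t$. Expanding $\nabla V$ at $\Theta_0$ in \eqref{iter}, we find
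\[
x_{t+1}=(1+\eta s)x_t-\eta\,r\cdot\big(\nabla V(\Theta_0)+\zeta_t(\Theta_0)+\zeta_t'+e_t'\big).
\]
Here $\zeta'_t=\zeta_t(\Theta_t)-\zeta_t(\Theta_0)$ are martingale differences with $\|\zeta_t'\|_{L^2}\le4PQ\sqrt\eta$, and $|e_t'|\le\eta+P|y_t|^2$. Define
\[
\Xi:=\eta\sum_{t<N}(1+\eta s)^{-t-1}\,r\cdot\zeta_t(\Theta_0).
\]
Divide the recursion by $(1+\eta s)^{t+1}$ and sum over $t<N$. Since $s\ge1/P$, we have $(1+\eta s)^{-N}\le e^{-\Lambda/(2P)}$. Thus, with a deterministic number $m$ coming from $\nabla V(\Theta_0)$,
\begin{equation}\label{upper}
\bE|\Xi+m|\le2P^2\big(Qe^{-\Lambda/(2P)}\sqrt\eta+6\Lambda PQ^2\eta\big).
\end{equation}
As $\Xi$ is centered, $|m|\le\bE|\Xi+m|$, and so $\bE|\Xi|\le2\bE|\Xi+m|$.

On the other hand, the variables $r\cdot\zeta_t(\Theta_0)$ are i.i.d.\ and centered. By Lemma \ref{noise}, their variance is at least $1/P$ and their $L^4$ norm is at most $8P^3$. Expanding the fourth power gives $\bE\Xi^4\le CP^{14}(\bE\Xi^2)^2$. The terms with $t+1\le1/(\eta P)$ give $\bE\Xi^2\ge c\eta P^{-2}$. By H\"older's inequality,
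\[
\bE|\Xi|\ge(\bE\Xi^2)^{3/2}(\bE\Xi^4)^{-1/2}\ge cP^{-8}\sqrt\eta.
\]
Comparing with \eqref{upper}, we get
\[
cP^{-10}\le Qe^{-\Lambda/(2P)}+6\Lambda PQ^2\sqrt\eta.
\]
This is false if we first take $\Lambda=CP\log(PM)$ with $C$ large, and then take $N_0=\poly(PM)$ large. Hence $\Theta_0$ is $\lambda$-stable.
\end{proof}

\subsection{Proof of Theorem \ref{dynamics}}

Apply Lemma \ref{escape} with $M=4P_1S/\epsilon_0$, and set
\[
\eta=\frac\Lambda N,\qquad\delta'=\frac{P_1\Lambda\eta}{\epsilon_0},\qquad\delta=(2C_0+2)\delta',\qquad j_*=\left\lceil\frac{\log S}{\delta'}\right\rceil,\qquad T=Nj_*.
\]
We choose $N\ge N_0$ of size $\poly(S/\lambda_*)$ so that $\eta\le1/(4P_1)$ and $\delta\le1$. For $j<j_*$, we have $\lambda_j\ge\lambda_0e^{-\delta j}\ge\lambda_*$. So the preceding lemmas apply throughout the run.

Let $\lambda_{-1}=(1+\delta)\lambda_0$, and define
\[
R_j=\lambda_j|\theta_{jN}|^2,\qquad\cE_j=\cL_{\lambda_{j-1}}(\Theta_{jN})=\cL_{\lambda_j}(\Theta_{jN})+\frac\delta2R_j.
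\]
Let $\cG_j$ be the quantity $\cG$ of Lemma \ref{escape} for the steps $jN\le t<(j+1)N$, conditionally on $\cF_{jN}$. Summing Lemma \ref{descent} over these steps gives
\[
\bE[\cE_{j+1}\,|\,\cF_{jN}]\le\cE_j-\frac\delta2R_j-\frac\Lambda4\cG_j+\delta'\epsilon_0.
\]
There are two cases. If $\cG_j>M\eta$, then $\Lambda\cG_j/4\ge\delta'S$. Otherwise $\Theta_{jN}$ is $\lambda_j$-stable by Lemma \ref{escape}. Then \eqref{key} and \eqref{gap} give $\cE_j\le(C_0+1)R_j+C\epsilon_0$, that is, $\delta R_j/2\ge\delta'(\cE_j-C\epsilon_0)$. In both cases,
\begin{equation}\label{contract}
\bE[\cE_{j+1}\,|\,\cF_{jN}]\le(1-\delta')\cE_j+C\delta'\epsilon_0\qquad\text{on the event }\{\cE_j\le S\}.
\end{equation}

By \eqref{gap} and Proposition \ref{disc}, $\cE_0\le2\Phi_0(0)\le2D(0)+2\epsilon_0\le2d$. Let $\varsigma$ be the first $j$ with $\cE_j>S$. Summing \eqref{contract} up to this stopping time gives
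\[
S\,\bP(\varsigma\le j_*)\le\bE\,\cE_{\varsigma\wedge j_*}\le2d+C\epsilon_0\log S,
\]
so $\bP(\varsigma\le j_*)\le C\epsilon_0$. Iterating \eqref{contract} gives
\[
\bE\big[\cE_{j_*}1_{\{\varsigma>j_*\}}\big]\le2d(1-\delta')^{j_*}+C\epsilon_0\le C\epsilon_0.
\]
By Markov's inequality, $\cE_{j_*}\le\epsilon^2/32$ except with probability $C\epsilon_0/\epsilon^2\le\epsilon/2$. In that case, Proposition \ref{disc} gives $D(\theta_T)\le2\cE_{j_*}+2\epsilon_0\le\epsilon^2/8$. \qed

\section{Error Analysis of Trained GANs}\label{sec:error}

It remains to return from the linearized game to the ReLU networks. We then derive the statistical rates and treat sources of higher dimension.

\subsection{Proof of Theorem \ref{main}}\label{sec:proofmain}

Take $C_0$ from Theorem \ref{landscape}, and take the parameters from \eqref{param} and Theorem \ref{dynamics}. Since $C_0$ is absolute, $\poly(S/\lambda_*)=\poly(nd/\epsilon)$. None of these parameters depends on $W$ or on the data.

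\textbf{Step 1}: An auxiliary sequence. Define $\Theta_t$ by \eqref{iter} with $\Theta_0=0$ and the following errors. At $\Theta_t$, subtract the stochastic gradient of the linearized game from the stochastic gradient used in \eqref{sgda}. Let $e_t$ be this difference if its norm is at most $\eta$, and let $e_t=0$ otherwise. Theorem \ref{dynamics} applies to this sequence, and the sequence agrees with \eqref{sgda} until the second alternative first occurs.

By Lemma \ref{regular} and Markov's inequality, with probability at least $1-2\epsilon_0$ the initialization is regular and $\max_{t<T}|\xi_t|^2\le Td/\epsilon_0$. We work on this event. The matrices $\Id-\eta(J(z)^\intercal J(z)+\lambda)$ are contractions and $\rho\eta\kappa\le1$, so
\[
|\theta_{t+1}|\le|\theta_t|+\eta\big(S(\sqrt d+|\xi_t|)+1\big),\qquad|\omega_{t+1}|\le|\omega_t|+\rho\eta(2S+1).
\]
Therefore $|\Theta_t|\le B$ for $t\le T$, with a deterministic $B=\poly(S/\lambda_*)$.

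\textbf{Step 2}: Comparison with the algorithm. Apply Lemma \ref{lazy} with this $B$. Let $\Delta$ be the largest value of $\Delta(x)$ over the generator inputs $Z_t,Z_t'$ with $t<T$ and the discriminator inputs $X_i$. These inputs are independent of the initialization, so
\[
\bE\Delta^2\le C(2T+n)dB^2W^{-1/6}.
\]
At these inputs, the networks differ from their linearizations by at most $B\Delta$, and the Jacobians differ by at most $\Delta$. The gradient of $\ell$ is $\poly(S)$-Lipschitz, and it is at most $\poly(S/\lambda_*)$ at the points concerned. If $\Delta\le1$, the chain rule shows that the two stochastic gradients differ by at most $\poly(S/\lambda_*)\Delta$ at every step.

Now take $W_0=\poly(S/\lambda_*)$ large. Outside a further event of probability $\epsilon_0$, all these differences are at most $\eta$, and $\Theta_t$ is the sequence \eqref{sgda}.

\textbf{Step 3}: The generated distribution. Integrate Lemma \ref{lazy} over $z\in[0,1]$ and enlarge $W_0$. Then $\|g_{\theta_T}-J\theta_T\|_2\le\epsilon_0$ outside a further event of probability $\epsilon_0$. Altogether, with probability at least $1-\epsilon/2-4\epsilon_0\ge1-\epsilon$,
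\[
\cW_2\big((g_{\theta_T})_\#\nu,\widehat\mu_n\big)\le\|g_{\theta_T}-J\theta_T\|_2+\tau\sqrt d+\sqrt{2D(\theta_T)}\le2\epsilon_0+\epsilon/2\le\epsilon.
\]
This proves the theorem. \qed

\subsection{Convergence rates of trained generators}

In this subsection, $\lesssim$ hides constants that do not depend on $n$.

\begin{corollary}\label{rates}
Let $\alpha>0$, and let $X_1,\dots,X_n$ be i.i.d.\ samples from a distribution $\mu$ on $[0,1]^d$. Let $\widehat g$ be the output of \eqref{sgda} with the parameters of Theorem \ref{main} for $\epsilon=n^{-1/(2(\alpha\wedge1))}$. Then
\begin{equation}\label{oracle}
\bE\,d_{\cH^\alpha}(\mu,\widehat g_\#\nu)\le\bE\,d_{\cH^\alpha}(\mu,\widehat\mu_n)+(d+2)n^{-1/2}.
\end{equation}
If $2\alpha<d$, the following rates are therefore attained in time polynomial in $n$.
\begin{enumerate}
\item[\rm(i)] For every $\mu$, we have $\bE\,d_{\cH^\alpha}(\mu,\widehat g_\#\nu)\lesssim n^{-\alpha/d}$.
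\item[\rm(ii)] Suppose the support of $\mu$ is covered by $O(r^{-d^*})$ balls of radius $r$ for all $r\le1$, where $d^*>2\alpha$. Then $\bE\,d_{\cH^\alpha}(\mu,\widehat g_\#\nu)\lesssim n^{-\alpha/d^*}\log n$.
\item[\rm(iii)] Suppose $\mu$ has a density in a H\"older ball of order $\gamma$, and the training data are $n^{\lceil d/(2\alpha)\rceil}$ draws from a minimax optimal estimator $\widetilde\mu_n$ on $[0,1]^d$. Then $\bE\,d_{\cH^\alpha}(\mu,\widehat g_\#\nu)\lesssim n^{-(\alpha+\gamma)/(2\gamma+d)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Jensen's inequality, $d_{\cH^\alpha}\le d\,\cW_2^{\alpha\wedge1}$, and always $d_{\cH^\alpha}\le2$. So Theorem \ref{main}, applied conditionally on the data, gives \eqref{oracle}. The empirical distribution satisfies the bounds in (i) and (ii) by \cite[Sections 6.1 and 6.2.1]{yang}; the bound in (i) is uniform in $\mu$.

In (iii), $\widetilde\mu_n$ has the stated rate by \cite{liang,singh}; see \cite[Section 6.2.2]{yang}. Apply (i) conditionally on $\widetilde\mu_n$, with $\widetilde\mu_n$ as the target and with the larger sample size. This gives $\bE\,d_{\cH^\alpha}(\widetilde\mu_n,\widehat g_\#\nu)\lesssim n^{-1/2}$, and the triangle inequality finishes the proof.
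\end{proof}

\begin{remark}
The rates in (i) and (iii) are minimax optimal \cite{liang,singh}. As in \cite{yang}, the generator fits the distribution on which it is trained. In (iii), the gain from smoothness comes from $\widetilde\mu_n$, and the time bound does not include the cost of sampling from it.
\end{remark}

\subsection{Extension to sources of higher dimension}\label{sec:ext}

The polynomial bound uses the one-dimensional argument of Proposition \ref{curve}. Global convergence itself holds in every dimension.

\begin{theorem}\label{highdim}
Let $k\ge2$, let $\nu$ be uniform on $[0,1]^k$, and let the generator have input dimension $k$. Then Theorem \ref{main} holds with $\poly(nd/\epsilon)$ replaced by $\exp(C_k(nd/\epsilon)^{Ck})$, where $C_k$ depends only on $k$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $k$, and function spaces are over $[0,1]^k$. Put $s=(k+1)/2$ and assume $\lambda_*\le S^{-6k-8}$. We need substitutes for Lemma \ref{kernel} and Proposition \ref{curve}.

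\textbf{Step 1}: The kernel. On the unit sphere of $\bR^{k+1}$, the tangent kernel has eigenvalue of exact order $(1+j)^{-k-1}$ on spherical harmonics of even degree $j$, and eigenvalue zero for odd $j\ge3$ \cite[Proposition 5]{bietti}. So its reproducing kernel Hilbert space is contained in $H^s$ and contains all even functions in $H^s$. The map $z\mapsto\widetilde z/|\widetilde z|$ is a smooth chart of an open hemisphere, and the kernel is homogeneous in $\widetilde z$. Every $H^s$ function on the cube extends to one with compact support in this hemisphere, and then to an even function. Hence the space of $K_k$ on the cube is $H^s$, with an equivalent norm:
\[
\langle v,w\rangle^2\le C\langle v,Kv\rangle\|w\|_{H^s}^2,\qquad\|Kv\|_{H^s}^2\le C\langle v,Kv\rangle.
\]
Since $H^s\subset L^\infty$, the argument of Section \ref{sec:proofland} gives \eqref{apriori}--\eqref{Rbound} at a $\lambda$-stable point. As $s\le k$, it also gives
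\[
\langle w,\bar Aw\rangle\le2\|w\|_2^2+C\lambda\|w\|_{H^k}^2
\]
on a subspace of $H^k$ of codimension at most $n$.

\textbf{Step 2}: The trace of $A$. Divide $[0,1]^k$ into cubes of side $1/\lceil S^{1/k}\rceil$, and define bad cubes as in Proposition \ref{curve}. There are at most $3^kn$ of them. A smooth cutoff $\chi$ for a cube $I$ satisfies $\lambda\|\chi\|_{H^k}^2\le C\lambda S^2|I|\le C|I|$. Testing with $\chi e$ gives the last two bounds in \eqref{three}.

\textbf{Step 3}: The norm of $v$. We have $\|\bar g\|_2^2\le Cd$ and $\|\bar g\|_{H^s}^2\le CR/\lambda\le Cd/\lambda$. By interpolation, $\|\bar g\|_{H^1}\le C\sqrt d\,\lambda^{-1/(2s)}$. So by \eqref{psi}, $F=\nabla\psi\circ\bar g$ satisfies $\|F\|_{H^1}\le CS^4\lambda^{-1/(2s)}$. Extend $F$ by reflection and mollify it at scale $S^{-6}\lambda^{1/(2s)}$. The result $\widetilde F$ satisfies
\[
\|F-\widetilde F\|_2\le CS^{-2},\qquad\sqrt\lambda\,\|\widetilde F\|_{H^s}\le CS^{6s}\sqrt d.
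\]
Inequality \eqref{first} still holds by \eqref{close}. Using \eqref{apriori} and \eqref{Rbound}, it gives
\[
\|v\|_2^2\le C\epsilon_0+CS^{6s}\sqrt{dR}\le C\epsilon_0+CS^{6k+7}R\le C\epsilon_0+CS^{6k+7}\lambda|\theta|^2.
\]

Steps 3 and 4 of Section \ref{sec:proofland} now give \eqref{key} with $C_0=CS^{6k+7}$. The value $\lambda_*=\lambda_0S^{-2C_0-2}$ satisfies our initial assumption. Theorem \ref{dynamics} and Section \ref{sec:proofmain} then apply without change, and $\poly(S/\lambda_*)\le\exp(CS^{6k+8})$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We have shown that an over-parameterized Wasserstein GAN with a one-dimensional source can be trained to any accuracy, on any data, in polynomial time. For this model, the approximation, generalization and optimization errors are thus all controlled. Several questions remain open.

\begin{itemize}
\item \textbf{(Source Dimension)} Theorem \ref{highdim} is exponential because its constant $C_0$ grows with $S$. We do not know whether a polynomial bound holds for $k\ge2$.
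\item \textbf{(Other Objectives)} Proposition \ref{curve} uses the convexity of $\psi$, which comes from the quadratic cost. Lipschitz-constrained and Jensen--Shannon discriminators would need a different argument.
\item \textbf{(Regularization)} The decreasing weight decay drives the contraction \eqref{contract}. We do not know whether the implicit regularization of gradient descent can replace it.
\item \textbf{(Network Size)} The construction in \cite{yang} fits $n$ points with $O(n)$ parameters for fixed $d$. Our networks are much larger and stay close to their initialization. The smallest size for which training succeeds is unknown.
\end{itemize}

\end{document}
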